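# The Exact Speedup of Collaborative Pure Exploration in Matérn Kernel Bandits with Unknown Task Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative pure exploration in kernel bandits (CoPE-KB), $V$ agents maximize different but related reward functions from noisy samples. We determine exactly how much they can gain from each other when the arm kernel is a Matérn kernel. The optimal error of each agent is given by a finite-dimensional formula in the Gram matrix of the reward functions. At high confidence, one algorithm attains this error, including the leading constant, for all agents and all Gram matrices at once. It is told nothing about how the tasks are related. Each agent sends one message, whose length does not depend on the sample budget or the confidence. The matching lower bound holds for centralized algorithms that know the Gram matrix. A second algorithm is optimal up to logarithmic factors at every confidence level and for polynomially many agents. For a task kernel $K$, the optimal speedup is $V/D_a(K)$, where $\log D_a(K)$ is a maximal Rényi entropy of $K$ whose order is set by the smoothness of the arm kernel.

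## 1 Introduction

Collaborative pure exploration (Hillel et al., 2013; Tao et al., 2019) asks how much faster a group of agents can find good arms than one agent, and how much they must communicate. Du et al. (2023) introduced CoPE-KB, in which the agents have different tasks, linked by the product of a task kernel and an arm kernel. They bound the sample complexity by the information gain, and they quantify the benefit of similar tasks by the rank of the task kernel.

Three basic questions remain.

1. *What is the true speedup?* The rank is discontinuous and is usually full, in which case it predicts no speedup.
2. *Must the similarity be known?* Their algorithms take the task kernel as input, although it describes functions that the agents have not yet seen.
3. *Must the agents exchange their data?* Their algorithms send an average for every arm in each of logarithmically many rounds.

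We answer all three for Matérn kernels of every smoothness $\nu$ on $[0,1]^d$.

The main idea is that an agent can afford to learn the coarse shape of her own function. The expensive part is to rule out a narrow peak at every location. If the tasks are related, a peak in her function forces some irregularity in the other functions at the same place. A bounded RKHS norm permits only a few irregular places. So each agent looks for irregularities in her own function and announces their rough locations. We show that the absence of announcements elsewhere is worth as much as the pooled data.

Our contributions are as follows.

- We determine the optimal fixed-budget error of every agent, for every Gram matrix of the reward functions and every division of the budget (Theorems 1 and 2). This covers task kernels, unknown clusters, unknown low-dimensional spans and bounds on pairwise RKHS distances.
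- The optimum is attained by an algorithm, $\mathtt{CoFlag}$, that does not know the similarity. For a fixed set of agents, it uses one simultaneous broadcast of a constant number of bits.
- A multiscale variant attains the same error up to logarithmic factors for every $\delta\le 1/2$, with $V$ up to a small power of the budget (Theorem 3).
- For a task kernel $K$, the optimal fixed-confidence speedup tends to $V/D_a(K)$ (Theorem 4), where
$$D_a(K):=\max_{\lambda}\big(\operatorname{tr}K_\lambda^{\,a}\big)^{\frac1{1-a}},\qquad K_\lambda:=\big[\sqrt{\lambda_u\lambda_v}\,K_{uv}\big],\qquad a:=\frac{d}{2\nu+d}.$$
The maximum is over probability vectors $\lambda$, and $K_\lambda^a$ is a matrix power.

The proofs are in the appendix.

## 2 Related Work

**Collaborative Pure Exploration.** Hillel et al. (2013) and Tao et al. (2019) study the number of rounds for one unstructured task. Karpov and Zhang (2023) study bits. They show that $\Omega(nV)$ bits are needed to maximize the average of $V$ different reward vectors on $n$ arms. Réda et al. (2022) treat known mixtures of rewards. For kernel bandits with a common reward function, Pavlovic et al. (2024) match the centralized regret up to logarithmic factors. Their communication is of the order of the information gain, which is polynomial in the budget for Matérn kernels.

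**Kernel Bandits and Related Tasks.** The single-task Matérn rates are due to Scarlett et al. (2017), Cai and Scarlett (2021) and Vakili et al. (2021). Ma and Scarlett (2026) give cumulative regret lower bounds for general kernels. Multi-task upper bounds in terms of the rank or spectrum of a known task kernel appear in Krause and Ong (2011), Deshmukh et al. (2017) and Chowdhury and Gopalan (2021).

The closest formula to ours is that of Ashton and Sollich (2012). The fractional matrix power in Corollary 1(b) appears in their approximate learning curves for Gaussian process regression with a known task covariance. The exponential of the Rényi entropy of a kernel matrix is also used as a diversity score (Pasarkar and Dieng, 2024).

**Borrowed Techniques.** Obtaining a sharp constant from an extremal problem follows optimal recovery (Donoho, 1994). The scalar case of Lemma 1 is a classical inequality of Taikov type. Our lower bound hides a bump, as in Scarlett et al. (2017). Lemma 6 adapts median elimination (Even-Dar et al., 2006; Kalyanakrishnan and Stone, 2010). Screening first and then using a cruder method on the survivors gives the sharp constant for unstructured arms (Hassidim et al., 2020). The random thresholds in Theorem 3 resemble priority sampling (Duffield et al., 2007). Equation (6) is an instance of Kiefer's (1974) equivalence theorem.

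## 3 CoPE-KB with Unknown Task Similarity

**Agents and Rewards.** All agents have the arm set $\mathcal X=[0,1]^d$. When agent $v\in[V]$ pulls $x$, she observes $f_v(x)$ plus independent $\mathcal N(0,1)$ noise. Let $s=\nu+d/2$, so that $a=d/(2s)$. The arm kernel is the Matérn kernel with spectral density $(b^2+|\omega|^2)^{-s}$, where $b,\nu>0$. Its RKHS on $\mathbb R^d$ is the Sobolev space $H^s$. We write
$$\|g\|^2=(2\pi)^{-d}\!\int(b^2+|\omega|^2)^s|\hat g|^2,\qquad |g|_s^2=(2\pi)^{-d}\!\int|\omega|^{2s}|\hat g|^2 .$$
We identify each $f_v$ with its minimum-norm extension to $\mathbb R^d$, which is linear in $f_v$. The agents know a bound $B\ge\max_v\|f_v\|$.

**Task Similarity.** A *similarity matrix* is a $V\times V$ matrix $\Gamma\succeq0$ with diagonal entries at most 1. Define
$$\mathcal F(\Gamma)=\big\{f=(f_1,\dots,f_V):\ [\langle f_u,f_v\rangle]_{u,v}\preceq B^2\Gamma\big\}.$$
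Equivalently, $\|c^\top f\|^2\le B^2c^\top\Gamma c$ for all $c\in\mathbb R^V$. Every instance belongs to the class of its own normalized Gram matrix.

The product-kernel model is a union of these classes. Let $K=ZZ^\top$ be a task kernel with unit diagonal, where $Z$ has full column rank and rows $z_v^\top$. The ball of radius $B$ in the product RKHS is
$$\mathcal F_K=\Big\{ZG:\sum_i\|G_i\|^2\le B^2\Big\}=\bigcup_{\Gamma\in\mathcal G_K}\mathcal F(\Gamma),\qquad \mathcal G_K=\{Z\Sigma Z^\top:\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1\}.$$

**Communication.** In our algorithms, the agents sample, broadcast once simultaneously, and sample again. Our lower bounds allow a central controller who sees every observation immediately.

**Objectives.** Agent $v$ outputs an arm $\hat x_v$, with error $\mathrm{Err}_v=\max_{\mathcal X}f_v-f_v(\hat x_v)$.

In the *fixed-budget* setting, agent $v$ has $\lambda_vT$ pulls, where $\lambda$ is a positive probability vector. We minimize the error that is guaranteed with probability $1-\delta$. In the *fixed-confidence* setting, all errors must be at most $\varepsilon$ with probability $1-\delta$. We then minimize the worst-case expected total number of pulls.

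## 4 Fixed-Budget CoPE-KB

The natural length and reward scales are $h$ and $\varepsilon_T$, where
$$L=\log\frac1\delta,\qquad h=\Big(\frac{2L}{B^2T}\Big)^{\frac1{2s}},\qquad \varepsilon_T=Bh^\nu=B^a\Big(\frac{2L}{T}\Big)^{\frac{1-a}2}.$$

### 4.1 Algorithm $\mathtt{CoFlag}$

**Units.** We work with $g_v(y)=f_v(hy)/\varepsilon_T$ on $\Omega=[0,1/h]^d$. For $f\in\mathcal F(\Gamma)$,
$$|c^\top g|_s^2\le c^\top\Gamma c\qquad\text{for all }c\in\mathbb R^V. \tag{1}$$
To sample a point *at cost $w$* means to average $\lceil w/\varepsilon_T^2\rceil$ pulls. This estimates $g_v$ with variance at most $1/w$. Apart from rounding, agent $v$ can spend a total cost of $\lambda_vT\varepsilon_T^2=2\lambda_vL|\Omega|$.

**Fits.** Let $\mathcal P$ be the polynomials of degree at most $\ell=\lceil s\rceil$. The *$m$-grid* of a cube consists of the centers of its $m^d$ equal subcubes. The *fit* of a function on a cube is its least-squares approximation from $\mathcal P$ on such a grid. Unless stated otherwise, $m$ is the constant $m_0$ of Lemma 5.

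**Cells and Blocks.** The algorithm has parameters $\gamma,\vartheta,t_0>0$ and integers $A,\Lambda,J,P$. None depends on $T$, $\delta$ or $\Gamma$.

For a cube $Q$ of the lattice tiling with side $\Lambda$, let $Q^+$ be the concentric cube of side $\Lambda+2A$. Call $Q$ a *cell* if $Q^+\subseteq\Omega$. On $Q^+$ we use the grid of spacing $1/A$. Let $\Pi_Q$ be the corresponding fit, and let $\|g\|_Q^2=A^{-d}\sum_y g(y)^2$, summed over this grid. The *roughness* and *height* of a cell are
$$r_v(Q)=\|g_v-\Pi_Qg_v\|_Q,\qquad \mu_v(Q)=\max_Q\Pi_Qg_v .$$
We also divide $\Omega$ into $P^d$ equal cubes, called *blocks*.

The halving routine $\mathtt{Shortlist}_J$ (Lemma 6) returns at most $4J$ items. For any fixed item, with high probability, the list contains either that item or $J$ items whose values are lower than its value by at most $\gamma$.

> **Algorithm 1: $\mathtt{CoFlag}$, for agent $v$**
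>
> 1. **Screen.** For each cell $Q$, sample each grid point of $Q^+$ afresh at cost $2(1-\gamma)\lambda_vLA^{-d}$. Call $Q$ a *suspect* if the roughness of these observations exceeds $2\gamma$. If there are more than $\vartheta|\Omega|$ suspects, flag nothing. Otherwise, run $\mathtt{Shortlist}_J$ on the suspects with values $r_v(Q)$, and *flag* the returned cells.
> 2. **Rank.** Run $\mathtt{Shortlist}_J$ on all cells with values $\mu_v(Q)$.
> 3. **Broadcast** one bit per block, indicating whether it meets a flagged cell.
> 4. **Refine.** Let $S_v$ be the union of the blocks announced by any agent, the blocks meeting a cell listed in Step 2, and the blocks touching $\partial\Omega$. Divide $S_v$ into cubes with side in $[t_0/2,t_0]$. Run $\mathtt{Shortlist}_1$ on them, valuing each cube by the maximum of its fit. Estimate the fits of the returned cubes uniformly to accuracy $\gamma$, and output a point with the largest estimate.

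### 4.2 Theoretical Performance of $\mathtt{CoFlag}$

Define the *hardness* of task $v$ by
$$\Psi_v(\Gamma,\lambda)=\inf_{K\succ0}\ \big(\operatorname{tr}K^{-1}\Gamma\big)^a\ \frac{(K_\lambda^{\,a})_{vv}}{\lambda_v}. \tag{2}$$
The infimum runs over all task kernels, with no constraint on the diagonal. The trace is the normalized squared norm of the reward functions under that kernel. With $\mathrm{vol}_d$ the volume of the unit ball, let
$$\kappa^2=\frac{\mathrm{vol}_d}{(2\pi)^d}\cdot\frac{\pi a}{\sin\pi a}\cdot\frac1{a^a(1-a)^{1-a}} .$$

**Theorem 1 (Fixed-Budget Upper Bound).** *Fix $V$, $\lambda$ and $\eta>0$. There are parameters for $\mathtt{CoFlag}$ and a constant $C_0=C_0(V,\lambda,\eta,d,\nu,B)$ with the following property. If $L\ge C_0$ and $T\ge C_0L$, each agent $v$ makes at most $\lambda_vT$ pulls and broadcasts at most $C_0$ bits, once. For every similarity matrix $\Gamma$ and every $f\in\mathcal F(\Gamma)$, with probability at least $1-\delta$,*
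$$\mathrm{Err}_v\le\Big(\kappa\sqrt{\Psi_v(\Gamma,\lambda)}+\eta\Big)\varepsilon_T\qquad\text{for all }v.$$

**Theorem 2 (Fixed-Budget Lower Bound).** *For each $\eta\in(0,1)$ there is $c_0=c_0(\eta,d,\nu,b)>0$ with the following property. Let $V,\lambda,\Gamma,v$ be arbitrary, with $\delta\le1/2$ and $h^d\le c_0\lambda_v$. Consider any centralized algorithm that, when $f=0$, makes at most $\lambda_uT$ expected pulls of each task $u$. Then for some $f\in\mathcal F(\Gamma)$, with probability greater than $\delta$,*
$$\mathrm{Err}_v\ge(1-\eta)\Big(\kappa\sqrt{\Psi_v(\Gamma,\lambda)}-\eta\Big)\varepsilon_T .$$

**Remark 1.** As $L\to\infty$ and $T/L\to\infty$, the optimal error is therefore $(\kappa\sqrt{\Psi_v}+o(1))\varepsilon_T$. The algorithm in Theorem 2 may know $\Gamma$ and may devote every agent's pulls to helping agent $v$. Yet $\mathtt{CoFlag}$ matches it for every $\Gamma$ and every $v$ simultaneously.

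Theorem 1 requires high confidence, and its constant $C_0$ comes partly from a compactness argument. The next result removes both limitations at a logarithmic cost.

**Theorem 3 (Every Confidence Level).** *Let $\delta\le1/2$, $\mathcal L=\log(T/\delta)$ and $\lambda_{\min}=\min_v\lambda_v$. There is $C=C(d,\nu,B)$ such that, if $T\ge C\lambda_{\min}^{-C}\mathcal L^4$, one algorithm has the following guarantee. It respects the budgets and uses one broadcast of at most $C\lambda_{\min}^{-1/a}\log T$ bits per agent. For every $\Gamma$ and $f\in\mathcal F(\Gamma)$, with probability at least $1-\delta$,*
$$\mathrm{Err}_v\le C\mathcal L^3\Big(\sqrt{\Psi_v(\Gamma,\lambda)}+1\Big)\,T^{-\frac{1-a}2}\qquad\text{for all }v.$$

**Interpretation.** A lone agent needs $T\Psi_v^{-1/(1-a)}$ pulls to guarantee error $\kappa\sqrt{\Psi_v}\,\varepsilon_T$. The speedup of agent $v$ is therefore $\beta_v=\lambda_v^{-1}\Psi_v^{-1/(1-a)}$.

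**Corollary 1.**

(a) *Always $\Psi_v\le\lambda_v^{a-1}$, so $\beta_v\ge1$. If $\Gamma_{vv}=1$, then $\Psi_v\ge1$.*

(b) *For a task kernel $K$, $\max_{\Gamma\in\mathcal G_K}\Psi_v(\Gamma,\lambda)=(K_\lambda^a)_{vv}/\lambda_v$. With equal budgets, the optimal speedup on $\mathcal F_K$ is $\beta_v=\big((K^a)_{vv}\big)^{-1/(1-a)}$.*

(c) *Suppose the budgets are equal and $\Gamma$ has rank $r$. Let $\tau_v$ be the diagonal entries of the orthogonal projection onto its range. Then $\beta_v\ge1/\tau_v$. In particular, at least half of the agents have speedup at least $V/(2r)$.*

## 5 Fixed-Confidence CoPE-KB

Let $N^*_K(\varepsilon,\delta)$ be the optimal worst-case expected total number of pulls on $\mathcal F_K$, with unlimited communication.

**Theorem 4 (Exact Speedup).** *Fix a task kernel $K$ with unit diagonal. As $\varepsilon\to0$ and $\delta\to0$, at any relative rate,*
$$N^*_K(\varepsilon,\delta)=(1+o(1))\;D_a(K)\cdot2B^{d/\nu}\Big(\frac\kappa\varepsilon\Big)^{2+d/\nu}\log\frac1\delta .$$
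*For each fixed $\eta>0$, $\mathtt{CoFlag}$ attains this value within a factor $1+\eta$ with one broadcast of constant length. It uses $K$ only to set the budgets. The optimal speedup over $V$ isolated agents tends to $V/D_a(K)$.*

**Remark 2.** We have $1\le D_a(K)\le\operatorname{rank}K$, and $D_a(K)\to\operatorname{rank}K$ as $a\to0$. So the rank describes the limit of infinite smoothness. At any finite smoothness, every $K\ne I$ gives a speedup, even at full rank.

In the following full-rank examples, uniform $\lambda$ is optimal by symmetry and concavity.

| Task kernel | Optimal speedup |
|---|---|
| Two tasks with correlation $\mu\in(-1,1)$, and $\nu=d/2$ | $2/(1+\sqrt{1-\mu^2})$ |
| All correlations equal to $\mu\in[0,1)$, and $V\to\infty$ | $(1-\mu)^{-d/(2\nu)}$ |
| Circulant, $j$-th eigenvalue $\asymp Vj^{-p}$, with $1<p<1/a$ | $\Theta\big(V^{(p-1)d/(2\nu)}\big)$ |
| The same, with $p>1/a$ | $\Theta(V)$ |

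## 6 Conclusion

For Matérn kernel bandits, Eq. (2) gives the exact value of related tasks. The agents can obtain this value without knowing how their tasks are related and without exchanging reward estimates.

Our results concern a common continuous arm set, and they are worst-case over functions with a given similarity. We do not determine the leading constant at fixed $\delta$, or the least number of bits as a function of $V$.

# Appendix

Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and $\nu$ and may change between occurrences. The $L^2(\mathbb R^d)$ norm is $\|\cdot\|_2$. We use the Gaussian tail bound $\Pr[\chi_k>\sqrt k+\sqrt{2t}]\le e^{-t}$.

## A The Hardness as an Extremal Problem

For any $\Gamma\succeq0$, call $U\in(H^s)^V$ *feasible* if
$$|c^\top U|_s^2\le c^\top\Gamma c\ \text{ for all }c,\qquad\sum_u\lambda_u\|U_u\|_2^2\le1 .$$
Let $M_v(\Gamma)$ be the maximum of $U_v(0)$ over feasible $U$. The feasible set is closed, bounded and convex in $(H^s)^V$. It is therefore weakly compact, and the maximum exists. A feasible $U$ takes values in the range of $\Gamma$.

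**Lemma 1.** *For an $r\times r$ matrix $\rho\succ0$, a vector $z\in\mathbb R^r$ and $S\ge0$,*
$$\max\Big\{z^\top G(0):\ G\in(H^s)^r,\ \sum_i|G_i|_s^2\le S^2,\ \int G^\top\rho\, G\le1\Big\}=\kappa S^a\sqrt{z^\top\rho^{a-1}z}.$$

*Proof.* The cases $S=0$ and $z=0$ are trivial. The dilation $G\mapsto S^aG(S^{1/s}\,\cdot)$ reduces the rest to $S=1$. For $t>0$, diagonalizing $\rho$ and using polar coordinates gives
$$\psi(t):=(2\pi)^{-d}\!\int z^\top(t|\omega|^{2s}I+\rho)^{-1}z\,d\omega=\frac{\mathrm{vol}_d}{(2\pi)^d}\,\frac{\pi a}{\sin\pi a}\;t^{-a}\,z^\top\rho^{a-1}z .$$
By Fourier inversion and Cauchy–Schwarz, $(z^\top G(0))^2\le(1+t)\psi(t)$. At $t=a/(1-a)$, the right side equals $\kappa^2z^\top\rho^{a-1}z$.

For this $t$, take $\hat G=(t|\omega|^{2s}I+\rho)^{-1}z$. Then
$$z^\top G(0)=\psi,\qquad\sum_i|G_i|_s^2=-\psi'=(1-a)\psi,\qquad\int G^\top\rho\,G=\psi+t\psi'=(1-a)\psi .$$
Dividing $G$ by $\sqrt{(1-a)\psi}$ attains the bound. ∎

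**Lemma 2.** *$M_v(\Gamma)=\kappa\sqrt{\Psi_v(\Gamma,\lambda)}$, and $M_v$ is lower semicontinuous in $\Gamma$.*

*Proof.* Let $K=ZZ^\top$ with $Z$ of full column rank, and put $\rho_\lambda=\sum_u\lambda_uz_uz_u^\top$. The singular value decomposition of $\operatorname{diag}(\lambda)^{1/2}Z$ gives
$$H_v(K,\lambda):=z_v^\top\rho_\lambda^{a-1}z_v=(K_\lambda^a)_{vv}/\lambda_v. \tag{3}$$
For $K\succ0$, substituting $U=ZG$ in Lemma 1 yields
$$\max\{M_v(\Gamma'):\operatorname{tr}K^{-1}\Gamma'\le S^2\}=\kappa S^a\sqrt{H_v(K,\lambda)}. \tag{4}$$
Taking $S^2=\operatorname{tr}K^{-1}\Gamma$ proves $M_v\le\kappa\sqrt{\Psi_v}$.

For the converse, note that $M_v$ is concave and nondecreasing in $\Gamma$. At $\Gamma\succ0$ it therefore has a supergradient $Y\succeq0$. Let $K=(Y+\zeta I)^{-1}$ with $\zeta>0$. If $\operatorname{tr}K^{-1}\Gamma'\le\operatorname{tr}K^{-1}\Gamma$, then
$$M_v(\Gamma')\le M_v(\Gamma)+\operatorname{tr}Y(\Gamma'-\Gamma)\le M_v(\Gamma)+\zeta\operatorname{tr}\Gamma .$$
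Apply (4) and let $\zeta\to0$. For singular $\Gamma$, we get $\kappa\sqrt{\Psi_v(\Gamma,\lambda)}\le M_v(\Gamma+\zeta I)$. The right side decreases to $M_v(\Gamma)$, because the feasible sets are nested and weakly compact.

Finally, let $\Gamma_n\to\Gamma$, and let $U$ be optimal for $\Gamma$. The tuples $\Gamma_n^{1/2}(\Gamma^{1/2})^{+}U$, where $+$ denotes the pseudoinverse, satisfy the first constraint for $\Gamma_n$ and converge to $U$ in $(H^s)^V$. Scaling them by $1-o(1)$ makes them feasible. Hence $\liminf M_v(\Gamma_n)\ge M_v(\Gamma)$. ∎

## B Proofs for the Fixed-Budget Setting

### B.1 Proof of Theorem 1

The key lemma says that no task can have a high peak at a place where the total roughness of all tasks is small.

**Lemma 3 (Local Inequality).** *Given $V$, $\lambda$ and $\gamma>0$, there is an integer $A\ge m_0$ with the following property. Let $\Gamma$ be a similarity matrix, let $g\in(H^s)^V$ satisfy (1), and let $p\in\mathcal P^V$. Let $x\in\mathbb R^d$, let $\mathbb G$ be a translate of $A^{-1}\mathbb Z^d$, and let $t\ge1$. If*
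$$\sum_u\lambda_uA^{-d}\sum_{y\in\mathbb G,\ |y-x|_\infty<A}(g_u-p_u)(y)^2\le t^2,$$
*then $|(g_v-p_v)(x)|\le t\,(M_v(\Gamma)+\gamma)$ for all $v$.*

*Proof.* We may translate and divide by $t$, so assume $x=0$ and $t=1$. Suppose the claim fails for every $A=n\ge m_0$, with counterexamples $\Gamma_n$ and $U^n=g^n-p^n$. Along a subsequence, $v$ is fixed and $\Gamma_n\to\Gamma$.

*Compactness.* Fix a cube and enlarge it slightly to align it with the $n$-th grid. By Lemma 4, each $U_u^n$ is within a bounded distance of a polynomial in $\mathcal P$ on this cube. By the hypothesis, this polynomial has bounded mean square on the grid. It is then bounded by Lemma 5(a). Thus $U^n$ is locally uniformly bounded.

On any subcube of side $\tau\le1$, Lemma 4 puts $U^n_u$ within $C\tau^\nu$ of a bounded polynomial. That polynomial has Lipschitz constant $O(1/\tau)$ there. So $U^n$ is locally equicontinuous.

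By Arzelà–Ascoli, a subsequence converges locally uniformly to a continuous $U$. Convergence of Riemann sums on every cube gives $\sum_u\lambda_u\|U_u\|_2^2\le1$.

*The limit is feasible.* Let $k=\ell+1$, let $\Delta$ be the Laplacian, and let $\varphi\in C_c^\infty$. Since $\Delta^k$ annihilates $\mathcal P$,
$$\Big|\int(c^\top U^n)\,\Delta^k\varphi\Big|=\Big|\int(c^\top g^n)\,\Delta^k\varphi\Big|\le\sqrt{c^\top\Gamma_nc}\ |\varphi|_{2k-s}.$$
This inequality passes to $U$ and $\Gamma$. As $U\in L^2$, it extends by density to all $\varphi\in H^{2k}$. Choose
$$\hat\varphi=|\omega|^{2s-2k}\,c^\top\hat U\cdot\mathbf 1\{R^{-1}\le|\omega|\le R\}$$
and let $R\to\infty$. This gives $|c^\top U|_s^2\le c^\top\Gamma c$.

Hence $\pm U$ are feasible and $|U_v(0)|\le M_v(\Gamma)$. But the counterexamples and Lemma 2 give $|U_v(0)|\ge M_v(\Gamma)+\gamma$, a contradiction. ∎

*Proof of Theorem 1.* We choose the parameters in the order $\gamma,A,t_0,\Lambda,J,\vartheta,P$. We then require $L$ and $|\Omega|=(B^2T/2L)^a$ to exceed large constants. In particular, $L\ge1+\log(JV)$.

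**Parameters.** The scalar case of Lemma 1 gives $M_v\le\kappa\lambda_v^{(a-1)/2}$. So we can choose $\gamma\le1/4$ such that
$$(1+3\gamma)(M_v(\Gamma)+\gamma)+7\gamma\le M_v(\Gamma)+\eta\qquad\text{for all }v,\Gamma. \tag{5}$$
Take $A$ from Lemma 3. By Lemmas 4 and 5(b), choose $t_0\le1$ so that fits on cubes of side at most $t_0$ have uniform error at most $\gamma$. We will take $\Lambda\ge2A$.

Call a cell $Q$ *smooth for $u$* if $\sup_{Q^+}|g_u-\Pi_Qg_u|\le\gamma(2\Lambda)^{-d/2}$. On a smooth cell, both $r_u(Q)$ and the error of the fit are at most $\gamma$. By Lemmas 4 and 5(b), at most $C\Lambda^{2s}/\gamma^2$ cells are not smooth for $u$. Let $J$ exceed this bound. Then *any $J$ cells include one that is smooth for $u$*.

For large $|\Omega|$, blocks have side greater than $\Lambda+A$. Each cell then meets at most $2^d$ blocks, and every point outside the cells lies in a boundary block.

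**Budget.** For large $\Lambda$, the first pass of Step 1 costs at most
$$2(1-\gamma)(1+2A/\Lambda)^d\lambda_vL|\Omega|\le(2-\gamma)\lambda_vL|\Omega|.$$
The error in an estimated roughness is at most the $\|\cdot\|_Q$ norm of the noise. So $r_v(Q)$ can be estimated as Lemma 6 requires, with a constant $c_1(A,\Lambda)$. Maxima of fits can be estimated with a constant depending only on $d$ and $\nu$, by Lemma 5(c). Lemma 6 bounds the remaining costs as follows.

- Step 2 costs at most $C\gamma^{-2}\Lambda^{-d}L|\Omega|$.
- The shortlist in Step 1 costs at most $Cc_1(A,\Lambda)\gamma^{-2}\vartheta L|\Omega|$.
- Step 4 costs at most $C\gamma^{-2}t_0^{-d}L|S_v|$, where $|S_v|\le\big(2d/P+2^{d+2}J(V+1)/P^d\big)|\Omega|$.

Choose $\Lambda$, then $\vartheta$, then $P$, so that each of these is at most $\gamma\lambda_{\min}L|\Omega|/4$. The total is at most $(2-\gamma/4)\lambda_vL|\Omega|$.

Every individual sampling cost is bounded below by a positive constant. Rounding therefore multiplies the total by $1+O(\varepsilon_T^2)$, and the budget holds once $T/L$ is large. Each message has $P^d$ bits.

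**Good events.** For each $v$, fix a maximizer $y_v^*$ of $g_v$ on $\Omega$. Fix also a cell $Q_v^*$ containing it, if there is one. Let $\xi_u(Q)$ be the $\|\cdot\|_Q$ norm of agent $u$'s first-pass noise on $Q^+$, and let $q$ be the number of grid points there. Then
$$2(1-\gamma)L\,\lambda_u\xi_u(Q)^2\le\chi^2_q,$$
with chi-square variables that are independent across agents and cells. The following events together have probability at least $1-\delta$.

(i) *No agent has more than $\vartheta|\Omega|$ suspects.* A smooth cell is a suspect only if $\xi_u(Q)>\gamma$. For large $L$, this has probability at most $e^{-c_2L}$, where $c_2=c_2(\gamma,\lambda)>0$. The probability that agent $u$ has more than $\vartheta|\Omega|/2$ smooth suspects is at most
$$2^{|\Omega|}e^{-c_2L\vartheta|\Omega|/2}\le\delta/(10V).$$
She has fewer than $J\le\vartheta|\Omega|/2$ other suspects.

(ii) *For each $v$, $\sum_u\lambda_u\xi_u(Q_v^*)^2\le(1+\gamma)^2$.* Since $(1-\gamma)(1+\gamma)^2>1$, the tail bound for $\chi_{qV}$ gives failure probability at most $\delta/(10V)$ for large $L$.

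(iii) *The shortlists and final estimates succeed.* We apply Lemma 6 in three places:

- Step 1 of each agent $u$, with each target $Q_v^*$ that is a suspect for her;
- Step 2 of agent $v$, with target $Q_v^*$;
- Step 4 of agent $v$, with a target cube containing a maximizer of $g_v$ on $S_v$.

Each application uses fresh samples, so we may condition on its input. Together with the final estimates, these are at most $V^2+3V$ events, each given failure probability $\delta/(10V^2)$.

**Error.** Step 4 returns a point with value at least $\max_{S_v}g_v-5\gamma$. The two fits lose $2\gamma$, the shortlist loses $\gamma$, and the final comparison loses $2\gamma$. If $y_v^*\in S_v$, we are done.

Otherwise, $Q^*=Q_v^*$ exists, no agent flagged it, and agent $v$ did not list it in Step 2. Consider any agent $u$.

- If $Q^*$ was not a suspect for her, then $r_u(Q^*)\le2\gamma+\xi_u(Q^*)$.
- If it was, she flagged $J$ cells of roughness at least $r_u(Q^*)-\gamma$. One of them is smooth, so $r_u(Q^*)\le2\gamma$.

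By (ii) and the triangle inequality,
$$\Big(\sum_u\lambda_ur_u(Q^*)^2\Big)^{1/2}\le1+3\gamma .$$
Lemma 3, with $x=y_v^*$ and $p_u=\Pi_{Q^*}g_u$, now gives
$$\mu_v(Q^*)\ge g_v(y_v^*)-(1+3\gamma)(M_v(\Gamma)+\gamma).$$
The list from Step 2 contains $J$ cells of height at least $\mu_v(Q^*)-\gamma$. One of them is smooth for $v$, so $\max_{S_v}g_v\ge\mu_v(Q^*)-2\gamma$. The rescaled error is therefore at most the left side of (5). Lemma 2 completes the proof. ∎

### B.2 Proof of Theorem 2

We turn an optimal $U$ into a compactly supported bump and hide it at a random location.

**The bump.** Choose $\theta$ with $(2\pi)^{-d}\mathrm{vol}_d\,\theta^d=\eta^2\lambda_v$. Remove the frequencies $|\omega|<\theta$ from $U$, and call the result $U'$. It is still feasible. By Cauchy–Schwarz,
$$U'_v(0)\ge M_v-\eta\sqrt{\lambda_v}\,\|U_v\|_2\ge M_v-\eta .$$
Fix a real $\phi\in C_c^\infty$ supported in the unit ball, with $\hat\phi\ge0$ and $\phi(0)=1$. Then $(2\pi)^{-d}\hat\phi$ is a probability density and $|\phi|\le1$. Choose $R=R(\eta,d,\nu)$ so large that
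$$(1-\eta)(2\pi)^{-d}\int\hat\phi(\zeta)\Big(1+\frac{1+|\zeta|}R\Big)^sd\zeta\le1 .$$
For $y\in\mathcal X$, set
$$W(x)=(1-\eta)\,\phi(\theta x/R)\,U'(x),\qquad f^y(x)=\varepsilon_T\,W\big((x-y)/h\big).$$

If $c_0$ is small, then $bh\le\theta/R$. For $|\omega|\ge\theta$, it follows that
$$\big(b^2h^2+|\omega+\theta\zeta/R|^2\big)^{1/2}\le|\omega|\Big(1+\frac{1+|\zeta|}R\Big).$$
Multiplication by $\phi(\theta x/R)$ averages the frequency shifts $\theta\zeta/R$ against the density $(2\pi)^{-d}\hat\phi$. Minkowski's inequality therefore gives
$$\|c^\top f^y\|^2=B^2(2\pi)^{-d}\int(b^2h^2+|\omega|^2)^s|c^\top\hat W|^2\le B^2|c^\top U'|_s^2\le B^2c^\top\Gamma c .$$
Restriction to $\mathcal X$ does not increase norms, so $f^y\in\mathcal F(\Gamma)$.

**Change of measure.** Let $\mathbb P_0$ and $\mathbb P_y$ be the laws of the run under $f=0$ and $f=f^y$. The chain rule for relative entropy and Fubini's theorem give
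$$\int_{\mathcal X}\mathrm{KL}(\mathbb P_0\|\mathbb P_y)\,dy\le\frac12\sum_u\lambda_uT\varepsilon_T^2h^d\|W_u\|_2^2\le(1-\eta)^2L .$$
Let $E_y=\{|\hat x_v-y|>Rh/\theta\}$. On this event $f_v^y(\hat x_v)=0$, so the error under $f^y$ is at least $(1-\eta)(M_v-\eta)\varepsilon_T$. Also,
$$p_0:=\int_{\mathcal X}\mathbb P_0(E_y^c)\,dy\le(2Rh/\theta)^d,$$
and this bound tends to $0$ with $c_0$.

Suppose that $\mathbb P_y(E_y)\le\delta$ for all $y$. Write $\mathrm{Ent}$ for the binary entropy. Data processing gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_y)\ge\mathbb P_0(E_y)L-\mathrm{Ent}(\mathbb P_0(E_y)).$$
Averaging over $y$ and using concavity, we get $(1-p_0)L-\mathrm{Ent}(p_0)\le(1-\eta)^2L$. Since $L\ge\log2$, this is false for small $c_0$. ∎

Under hard budgets, a promise that the Gram matrix *equals* $B^2\Gamma$ does not help either. Let $f\in\mathcal F(\Gamma)$ have Gram matrix $\Gamma_f$, and take an orthonormal sequence $(e_n)$ in the RKHS on $\mathcal X$ that is orthogonal to every $f_u$. It tends to zero uniformly. So $f+(B^2\Gamma-\Gamma_f)^{1/2}(e_{n+1},\dots,e_{n+V})^\top$ has the promised Gram matrix and converges uniformly to $f$.

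### B.3 Proof of Theorem 3

Use the units of Section 4.1 with $L$ replaced by $L'=C_1\mathcal L^4$, for a large constant $C_1$. Call the resulting reward scale $\varepsilon'$. Agent $v$ can spend $2\lambda_vL'|\Omega|$. For any prescribed constant $C_2$, the hypothesis on $T$ lets us assume
$$C_2\lambda_{\min}^{-2-1/a}\le|\Omega|\le T/C_2,\qquad\varepsilon'^2\le\lambda_{\min}/C_2 .$$

**Decomposition.** Consider the dyadic subcubes of $\Omega$. The top level has side in $[\lambda_{\min}^{-1/d},2\lambda_{\min}^{-1/d})$, and the bottom level has side in $[1,2)$. There are at most $C\mathcal L$ levels and at most $2|\Omega|$ cubes. Assign boundary points consistently, so that the levels are nested partitions.

In this proof, $\Pi_Q$ is the fit on the $m_0$-grid of $Q$ itself. For $Q$ above the bottom level, define the *detail* $D_Qg$ to be $\Pi_{Q'}g-\Pi_Qg$ on each child $Q'$. Put $r_u(Q)=\sup_Q|D_Qg_u|$. Lemmas 4 and 5 give three facts.

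- At each point, $g_v$ equals its top-level fit plus one detail per level, up to an error $C$.
- On a level of side $t$, $\sum_Q\sup_Q|D_Qg|^2\le Ct^{2\nu}|g|_s^2$ for every $g\in H^s$.
- A fit or a detail can be estimated uniformly to accuracy $x$, with failure probability $\delta/(4T)$, at cost $C\mathcal L/x^2$.

**Algorithm.** On a level of side $t$, put $n=|\Omega|t^{-d}$ and $\sigma^2=t^{-d}$. Each agent $u$ independently orders the $n$ cubes uniformly at random. For the cube $Q$ in position $i$, she sets
$$\tau^2=\sigma^2\max\Big\{1,\frac i{\lambda_u\mathcal Ln}\Big\}.$$
She estimates $r_u(Q)$ to accuracy $\tau$ and flags $Q$ if the estimate exceeds $2\tau$.

If the estimates are accurate, a flag requires $r_u(Q)>\sigma$. She then has at most $Ct^{2s}$ flags on this level, and at most $C\lambda_{\min}^{-1/a}$ in total. She truncates her list to this length and broadcasts it, using $C\log T$ bits per flag.

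Agent $v$ then estimates, to accuracy 1, her top-level fits and her details on all announced cubes. She sets the other details to zero and outputs a near-maximizer of the sum.

**Budget.** Screening one level costs at most
$$C\mathcal L\sigma^{-2}\sum_{i\le n}\frac{\lambda_u\mathcal Ln}i\le C\lambda_u\mathcal L^3|\Omega| .$$
The last step makes at most $\lambda_{\min}|\Omega|+CV\lambda_{\min}^{-1/a}\le2\lambda_{\min}|\Omega|$ estimates, each of cost $C\mathcal L$. Rounding adds at most $C|\Omega|\varepsilon'^2\le\lambda_{\min}|\Omega|$. So the budgets hold when $C_1$ is large. In particular, there are at most $T$ estimates, and all are accurate with probability at least $1-\delta/4$.

**Rough cubes are flagged.** Suppose that $\sum_u\lambda_ur_u(Q)^2\ge45\sigma^2$. The agents with $r_u(Q)>3\sigma$ contribute at least $36\sigma^2$ to this sum.

For such an agent, let $w_u=\lambda_u\mathcal Lr_u(Q)^2/(9\sigma^2)$. If $Q$ has position $i<w_un$ in her order, then $r_u(Q)>3\tau$, and an accurate estimate flags $Q$. Since $w_un\ge2^{-d}\lambda_{\min}^2|\Omega|\ge2$, such a position has probability at least $\min\{1,w_u/2\}$.

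By independence, the probability that no agent gives $Q$ such a position is at most $\exp(-\sum_uw_u/2)\le e^{-2\mathcal L}$. Take a union bound over the cubes. With probability at least $1-\delta$, all estimates are accurate and every unflagged cube has $\sum_u\lambda_ur_u(Q)^2<45\sigma^2$.

**Unflagged details are small.** Let $Q$ be an unflagged cube of side $t$, let $x\in Q$, and put $e=(D_Qg_u(x))_{u\in[V]}$. By linearity of $D_Q$ and (1),
$$(c^\top e)^2\le Ct^{2\nu}c^\top\Gamma c\ \text{ for all }c,\qquad\sum_u\lambda_ue_u^2\le45\,t^{-d}.$$
Let $\varphi(y)=\exp(-|y|^2/t^2)$. Then $|\varphi|_s^2\le Ct^{-2\nu}$ and $\|\varphi\|_2^2\le Ct^d$. So $e\varphi/C$ is feasible, and $|e_v|\le CM_v(\Gamma)$.

Summing over the levels, agent $v$ estimates $g_v$ uniformly within $C\mathcal L(M_v+1)$. Her error is at most $C\mathcal L(M_v+1)\varepsilon'$. Since $\varepsilon'\le CB^a\mathcal L^2T^{-(1-a)/2}$, Lemma 2 gives the theorem. ∎

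### B.4 Proof of Corollary 1

(a) A feasible $U$ has $|U_v|_s\le1$ and $\lambda_v\|U_v\|_2^2\le1$. The scalar case of Lemma 1 gives the upper bound.

For the lower bound, let $\varphi$ be the scalar maximizer with $|\varphi|_s=\|\varphi\|_2=1$ and $\varphi(0)=\kappa$. If $\Gamma_{vv}=1$, then $U_u=\Gamma_{uv}\varphi$ is feasible by Cauchy–Schwarz. Hence $M_v\ge\kappa$.

(b) A tuple is feasible for some $\Gamma\in\mathcal G_K$ exactly when it has the form $ZG$ with $\sum_i|G_i|_s^2\le1$ and $\int G^\top\rho_\lambda G\le1$. Apply Lemma 1 and (3).

(c) Since $U(y)$ lies in the range of $\Gamma$, we have $U_v(y)^2\le\tau_v|U(y)|^2$. So $\|U_v\|_2^2\le V\tau_v$, and Lemma 1 gives $\Psi_v\le(V\tau_v)^{1-a}$. The last claim follows from $\sum_v\tau_v=r$. ∎

## C Proofs for the Fixed-Confidence Setting

*Proof of Theorem 4.* Write $H_v=H_v(K,\lambda)$ and $\Theta=D_a(K)^{1-a}=\max_\lambda\operatorname{tr}\rho_\lambda^a$. We first show that
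$$\inf_{\lambda>0}\max_vH_v=\Theta. \tag{6}$$
The function $\lambda\mapsto\operatorname{tr}\rho_\lambda^a$ is concave. At positive $\lambda$, its value is $\sum_v\lambda_vH_v$ and its gradient is $(aH_v)_v$. So for every probability vector $\lambda'$,
$$\operatorname{tr}\rho_{\lambda'}^a\le(1-a)\sum_v\lambda_vH_v+a\sum_v\lambda'_vH_v\le\max_vH_v .$$

Conversely, fix $\zeta\in(0,1)$. Maximize $\operatorname{tr}\rho_\lambda^a$ over $\lambda=(1-\zeta)\mu+\zeta\mathbf 1/V$, where $\mu$ is a probability vector. The first-order condition gives $\max_vH_v=\sum_v\mu_vH_v\le\Theta/(1-\zeta)$. This proves (6).

Let $N=2D_a(K)B^{d/\nu}(\kappa/\varepsilon)^{2+d/\nu}L$, and fix $\zeta\in(0,1/2)$. For every $T$,
$$\kappa\sqrt\Theta\,\varepsilon_T=(N/T)^{(1-a)/2}\,\varepsilon .$$

**Upper bound.** Take $T=(1+\zeta)N$. Choose a positive $\lambda$ close enough to optimal in (6), and apply Theorem 1 with a small enough $\eta$. Both $L$ and $T/L$ tend to infinity, so the theorem eventually applies. By Corollary 1(b), all errors are at most $\varepsilon$ with probability at least $1-\delta$.

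**Lower bound.** Suppose an algorithm makes at most $(1-2\zeta)N$ expected pulls when $f=0$. Put $T=(1-\zeta)N$. There is a probability vector $\lambda$ with $\lambda_{\min}\ge\zeta/V$ such that each task $u$ receives at most $\lambda_uT$ expected pulls.

By (6) and Corollary 1(b), some $v$ and some $\Gamma\in\mathcal G_K$ have $\Psi_v(\Gamma,\lambda)\ge\Theta$. Apply Theorem 2 with $\eta$ small relative to $\zeta$. For small $\varepsilon$, it gives an instance in $\mathcal F_K$ on which $\mathrm{Err}_v>\varepsilon$ with probability greater than $\delta$.

Letting $\zeta\to0$ proves the formula for $N_K^*$.

**Speedup.** Since $K_{vv}=1$, each $f_v$ ranges over the whole ball of radius $B$. An isolated agent therefore faces the case $V=1$, where $D_a=1$. Replacing $\delta$ by $\delta/V$ changes $L$ by a factor $1+o(1)$. So $V$ isolated agents need $(V/D_a(K)+o(1))\,N_K^*$ pulls. ∎

## D Technical Tools

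Write $e_Q(g)=\inf_{p\in\mathcal P}\sup_Q|g-p|$.

**Lemma 4.** *Let $g\in H^s$. For any family of cubes of side $t$ whose centers are at least $t/2$ apart, $\sum_Qe_Q(g)^2\le Ct^{2\nu}|g|_s^2$.*

*Proof.* By scaling, take $t=1$. In this proof, use the norm with $b=1$. For any points $x_Q\in Q$, the Matérn kernel matrix has bounded absolute row sums, because the kernel decays exponentially. Its operator norm is therefore bounded. This gives $\sum_Q\sup_Q|\varphi|^2\le C\|\varphi\|^2$ for all $\varphi\in H^s$.

Split $g=g_0+g_1$ into its frequencies $|\omega|\le1$ and $|\omega|>1$. Then $\|g_1\|\le C|g|_s$, and $\|\partial^\alpha g_0\|\le C|g|_s$ for $|\alpha|=\ell+1$. Taylor's theorem gives
$$e_Q(g)\le\sup_Q|g_1|+C\sum_{|\alpha|=\ell+1}\sup_Q|\partial^\alpha g_0|.$$
Square and sum over $Q$. ∎

**Lemma 5.** *There is $m_0=m_0(d,\nu)$ such that the following hold for every cube $Q$ and its $m$-grid, for all $m\ge m_0$.*

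(a) *For $p\in\mathcal P$, $\sup_Q|p|$ is at most $C$ times the root mean square of $p$ on the grid.*

(b) *The fit of $g$ has uniform error at most $Ce_Q(g)$.*

(c) *For $t\ge1$, the fit can be estimated uniformly to accuracy $x$, with failure probability $e^{-t}$, at cost $Ct/x^2$.*

*Proof.* Rescale $Q$ to the unit cube. Riemann sums of $p^2$ converge uniformly on the unit sphere of the finite-dimensional space $\mathcal P$. This gives (a).

The fit fixes $\mathcal P$ and contracts the mean square on the grid. So (a) implies (b).

For (c), spread a total cost $w$ equally over the grid. The fit of the noise has mean square at most $\chi^2_{\dim\mathcal P}/w$. Apply (a) and the Gaussian tail bound. ∎

**Lemma 6 ($\mathtt{Shortlist}_J$).** *Suppose there are $n$ items with values $\mu_j$. Suppose that, for all $x\le1\le t$, a value can be estimated afresh to accuracy $x$, with failure probability $e^{-t}$, at cost $c_1t/x^2$. Let $\gamma\le1$ and $L\ge1+\log(JV)$. Then at cost $Cc_1nL/\gamma^2$ one can list at most $4J$ items with the following guarantee. For each fixed item $j^*$, with probability at least $1-\delta/(10V^2)$, the list contains either $j^*$ or $J$ items of value at least $\mu_{j^*}-\gamma$.*

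*Proof.* Run stages $i=1,2,\dots$ while the number $n_i$ of remaining items exceeds $4J$. In stage $i$, estimate each remaining value to accuracy $\gamma_i$ with failure probability $\delta_i$, where
$$\gamma_i=\frac\gamma6\Big(\frac34\Big)^i,\qquad\delta_i=\frac{2^{-i}\delta}{10V^2(J+4)} .$$
Keep the $\lceil n_i/2\rceil$ items with the largest estimates. Since $n_i\le4n2^{-i}$, the total cost is at most
$$Cc_1n\gamma^{-2}\sum_i(8/9)^i(L+i)\le Cc_1nL/\gamma^2.$$

For the analysis, maintain a set of at most $J$ *witnesses* among the remaining items, initially $\{j^*\}$. In stage $i$, with conditional probability at least $1-(J+4)\delta_i$, all witnesses are estimated accurately and at most $n_i/4$ items are not. This follows from a union bound and Markov's inequality.

Suppose that a witness $j$ is dropped on this event. At least $n_i/4>J$ of the kept items are estimated accurately, and each of them has value at least $\mu_j-2\gamma_i$. Make $J$ of them the new witnesses.

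The total loss is at most $\sum_i2\gamma_i=\gamma$, and the total failure probability is at most $\delta/(10V^2)$. ∎
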